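# On the efficiency of backward steps in k-step Newton methods with frozen derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-step method of Amat, Bermúdez, Hernández-Verón and Martínez freezes the derivative and takes its first step away from the solution. We ask how much such backward steps can gain when the $k$ step lengths are arbitrary constants. The test problem is the largest root of a real-rooted polynomial of degree $d$, approached from the right by methods that never pass the root and never do worse than a Newton step. For fixed $k$ and $d\to\infty$, one iteration of such a method is worth $V$ Newton iterations in the worst case. We determine the growth of the best $V$ for large $k$. It is $\log k+o(1)$ without backward steps. It has exact order $(k\log k)^{(b+1)/2}$ when a fixed number $b\ge1$ of backward steps precedes all the forward ones. It is $k^{(1/2+o(1))k}$ when the signs are unrestricted. As an application, step lengths depending only on $d$ halve the error with $O(\sqrt d\log d)$ evaluations, whereas methods of this class without backward steps need $d/2$.

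**Keywords:** Nonlinear equations, frozen derivative, negative step lengths, efficiency, real-rooted polynomials.

**Mathematics Subject Classification:** 65H04, 65H05, 65Y20.

## 1 Introduction

A standard way to lower the cost of Newton's method for $F(x)=0$ is to use each derivative several times. Given a *schedule* $\lambda=(\lambda_1,\dots,\lambda_k)\in\mathbb R^k$, one iteration sends $x$ to $x^{(k)}$, where

$$x^{(0)}=x,\qquad x^{(j)}=x^{(j-1)}-\lambda_j[F'(x)]^{-1}F(x^{(j-1)}),\quad 1\le j\le k. \tag{1}$$

Step $j$ is *backward* if $\lambda_j<0$ and *forward* if $\lambda_j>0$. The schedule $(1,\dots,1)$ is the method of Traub and Shamanskii [11, 7], of order $k+1$. Amat, Bermúdez, Hernández-Verón and Martínez [2] study

$$\lambda=(-1,1,\dots,1), \tag{2}$$

which for $k=2$ is the method of Kou, Li and Wang [4]. It has the same order and the same cost, so the usual efficiency indices cannot tell whether its backward step is of any use.

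We examine this question far from the solution. Let $F=p$ be a nonconstant real polynomial with only real roots, the largest being $\alpha$. Newton's method decreases to $\alpha$ from every $x>\alpha$ [10]. We call a schedule *admissible* if, for every such $p$ and every $x>\alpha$,

$$x^{(j)}\ge\alpha\quad(1\le j\le k),\qquad x^{(k)}\le x-\frac{p(x)}{p'(x)}. \tag{3}$$

Let $q_d$ be the supremum of $(x^{(k)}-\alpha)/(x-\alpha)$ over $x>\alpha$ and $\deg p\le d$. We measure efficiency by the *speed*

$$V(\lambda)=\lim_{d\to\infty}d\,(1-q_d).$$

Newton's method has $q_d=1-1/d$, hence speed 1. Let $V_k$ be the supremum of the speeds of admissible $k$-step schedules. Let $V_{k,b}$ be the supremum over those with $\lambda_1,\dots,\lambda_b\le0\le\lambda_{b+1},\dots,\lambda_k$. For fixed $b\ge1$ and $k\to\infty$ we prove

$$V_{k,0}=\log k+o(1),\qquad V_{k,b}\asymp(k\log k)^{(b+1)/2},\qquad V_k=k^{(1/2+o(1))k}.$$

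Acceleration by a fixed list of step lengths goes back to Young [12] for linear systems, and Altschuler and Parrilo [1] obtained it for convex minimization. Negative steps have been used in min-max problems [9] and in second-order optimization [8]. For real-rooted polynomials, the known large gains come from nonlinear combinations of the data. Ostrowski's square root iteration [6] uses $p''$ and contracts the error by a factor at most $1-d^{-1/2}$. Louis and Vempala [5] use quotients of high order differences and need only $O(\log d)$ evaluations per binary digit, which is fewer than in our application. Neither method has the form (1). Our subject is what step lengths alone can do, and we know of no earlier result on the optimal speed of (1).

Section 2 shows that (2) already beats every admissible $k$-step schedule without backward steps. Section 3 bounds the speed from above. Section 4 constructs the fast schedules, proves the main result and applies the construction in finite degree. Arithmetic is exact throughout. The letters $c,C$ denote positive absolute constants, and $c_b,C_b$ may depend on $b$.

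## 2 Motivation

Let $p$ have the roots $\alpha=\alpha_1\ge\dots\ge\alpha_m$. For $x>\alpha$ put $h=p(x)/p'(x)$ and $a_i=h/(x-\alpha_i)$. Then

$$\varphi(u):=\frac{p(x+hu)}{p(x)}=\prod_{i=1}^m(1+a_iu),\qquad a_1\ge\dots\ge a_m>0,\qquad\sum a_i=1.$$

Let $\mathcal P$ be the class of these products. Each of them occurs, with $p=\varphi$ and $x=0$. The number $R=1/a_1=(x-\alpha)/h\in[1,m]$ is the distance to the root in Newton steps. If $x^{(j)}=x+hu_j$, then (1) becomes

$$u_0=0,\qquad u_j=u_{j-1}-\lambda_j\varphi(u_{j-1}). \tag{4}$$

Call a step *safe* if it ends in $[-R,\infty)$. Condition (3) says that, for every $\varphi\in\mathcal P$, all steps are safe and $u_k\le-1$.

**Lemma 1** *For $\varphi\in\mathcal P$ and $u\ge-R$,*

$$1+u\le\varphi(u)\le(1+u/R)\,e^{(1-1/R)u}\le e^u. \tag{5}$$

*If $-R\le u\le1$, every step from $u$ with $0\le\lambda\le1$ is safe, and the step with $\lambda=1$ ends in $[-R,-1]$.*

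**Proof:** The first inequality follows from convexity and $\varphi(0)=\varphi'(0)=1$. The others follow from $0\le1+a_iu\le e^{a_iu}$. For $u\le1$ they give $\varphi(u)\le(R+u)a_1e^{1-a_1}\le R+u$. Hence $-R\le u-\varphi(u)\le-1$. □

We shall test schedules on the functions

$$\varphi_a(u)=(1+au)e^{(1-a)u},\qquad0\le a\le1.$$

Write $u_j(a)$ for the sequence (4) with $\varphi=\varphi_a$, and $w_j=u_j(0)$ for the sequence of the exponential function.

**Lemma 2** *If $\lambda$ is admissible, then $V(\lambda)$ exists and equals $-w_k$. Moreover, for $0<a\le1$,*

$$u_j(a)\ge-1/a,\qquad u_k(a)\le-1,\qquad a\lambda_je^{(1-a)u_{j-1}(a)}\le1. \tag{6}$$

*In particular, $\lambda_j\le1$ for all $j$.*

**Proof:** For $|u|\le R/2$ we have $|\log\varphi(u)-u|\le u^2\sum a_i^2\le u^2/R$. Thus $u_k\to w_k$ uniformly as $R\to\infty$. Now $d(1-q_d)$ is the infimum of $d|u_k|/R$ over degrees at most $d$. This quotient is at least $\sqrt d$ if $R\le\sqrt d$, and at least $|u_k|=|w_k|+o(1)$ otherwise. For $\varphi=(1+u/d)^d$ it tends to $|w_k|$. So $V(\lambda)=-w_k$.

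For $a>0$, the function $\varphi_a$ is the locally uniform limit of $(1+au)(1+(1-a)u/l)^l\in\mathcal P$, and these polynomials have $R=1/a$ for large $l$. This gives the first two inequalities in (6). Next,

$$1+au_j(a)=\bigl(1+au_{j-1}(a)\bigr)\bigl(1-a\lambda_je^{(1-a)u_{j-1}(a)}\bigr).$$

The first factor is an entire function of $a$ with value 1 at $a=0$, so it is positive on a dense subset of $(0,1]$. By continuity the second factor is nonnegative. Taking $a=1$ gives $\lambda_j\le1$. □

**Theorem 3** *For $k\ge2$ the schedule (2) is admissible. For every real-rooted $p$ and every $x>\alpha$, it ends at least as close to $\alpha$ as any admissible $k$-step schedule without backward steps. Its speed and $V_{k,0}$ are both $\log k+o(1)$. For $k=2$ it is the unique fastest admissible schedule, and $V_2=e-1$.*

**Proof:** By Lemma 1, both (2) and $(1,\dots,1)$ are admissible. The map $u\mapsto u-\varphi(u)$ is nondecreasing on $[-R,0]$. Since $\lambda_j\le1$, induction shows that $(1,\dots,1)$ gives the smallest $u_k$ among admissible schedules without backward steps.

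After two steps that schedule is at $-1-\varphi(-1)$, while (2) is at $1-\varphi(1)$. The coefficients of $\varphi$ are nonnegative, so $\varphi(1)-\varphi(-1)\ge2$. Hence (2) is at least as far to the left, and it remains so.

For both schedules $y_j=e^{-w_j}$ satisfies $y_{j+1}=y_je^{1/y_j}=y_j+1+O(1/y_j)$. Thus $y_k=k+O(\log k)$, which gives the speeds.

Let $k=2$. The case $\varphi=1+u$ forces $(1-\lambda_1)(1-\lambda_2)=0$. If $\lambda_1=1$, then $V\le1+1/e$. If $\lambda_2=1$, put $t=-\lambda_1\ge-1$. Letting $a\to1$ in $ae^{(1-a)t}\le1$ gives $t\le1$. Then $V=e^t-t\le e-1$, with equality only for $t=1$. □

So the backward step of (2) is an advantage, but its effect on the speed fades as $k$ grows. This suggests taking longer backward steps, and more of them.

## 3 Efficiency analysis

In this section $\lambda$ is admissible and $k\ge2$. We first bound the step lengths, using the classical fact that polynomials approximate $|\varepsilon|$ slowly.

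**Lemma 4** *We have $|\lambda_j|\le e^{10k}$ for all $j$.*

**Proof:** Apply (1) to $x^2-\varepsilon^2$ from $x=1$. We obtain even polynomials $y_j(\varepsilon)$ of degree at most $2^j$, with

$$y_0=1,\qquad y_j=y_{j-1}-\tfrac12\lambda_j(y_{j-1}^2-\varepsilon^2).$$

On $[-1,1]$ they satisfy $y_j\ge|\varepsilon|$ and $y_k\le1$, and $y_j(1)=1$. Let $Y_j=\max_{[-1,1]}y_j\ge1$.

We claim that $Y_j\ge Y_{j-1}/4$. This is clear if $\lambda_j\le0$ or $Y_{j-1}\le2$. Otherwise use

$$y_j-\varepsilon=(y_{j-1}-\varepsilon)\bigl(1-\tfrac12\lambda_j(y_{j-1}+\varepsilon)\bigr).$$

The first factor is a nonzero polynomial, so the second is nonnegative on $[0,1]$. Hence $\lambda_jY_{j-1}\le2$. At a point where $y_{j-1}=Y_{j-1}/2$ we get $y_j\ge y_{j-1}/2$, as claimed. Since $Y_k=1$, all $Y_j$ are at most $4^k$.

Now let $\lambda_j<0$. Put $y=y_{j-1}$, $P=y^2-\varepsilon^2$ and $\theta=\max_{[-1,1]}P$. Markov's inequality [3] states that $\max|Q'|\le l^2\max|Q|$ on $[-1,1]$ when $\deg Q\le l$. Suppose $\theta\le1$. Then $y\le\sqrt2$ and $y(0)\le\sqrt\theta$, so

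$$2=2y(0)y''(0)-P''(0)\le2^{4k}\bigl(2\sqrt{2\theta}+\theta\bigr)\le2^{4k+2}\sqrt\theta.$$

Thus $\theta\ge2^{-8k-2}$ in all cases. Finally $|\lambda_j|\theta/2\le Y_j\le4^k$, whence $|\lambda_j|\le2^{10k+3}\le e^{10k}$. □

Next we show that backward travel has to be repaid by many forward steps. Put $z_j(a)=(1-a)u_j(a)$, $g_a(z)=(1-a+az)e^z$ and

$$G_j(a)=g_a(z_j(a))=(1-a)\varphi_a(u_j(a))\ge0,$$

so that $z_j=z_{j-1}-\lambda_jG_{j-1}$. For a parameter $\rho\ge2$ define

$$N_j=\max\Bigl\{e,\ \max_{1/\rho\le a\le1}G_j(a)\Bigr\},\qquad H=\max_j\log N_j.$$

**Lemma 5** *The following statements hold.*

(a) *$z_j(a)\le H$ for $1/\rho\le a\le1$.*

(b) *If $\lambda_j\ge0$, then $\lambda_jN_{j-1}\le\rho+H$, and $N_j\ge\gamma(1-2\lambda_j\gamma)$ for $0\le\gamma\le N_{j-1}$.*

(c) *$H\le Ck\log(k\rho)$.*

(d) *For $a=1/\rho$, the sum of $u_j(a)-u_{j-1}(a)$ over the backward steps is at most $Ck(k+\log\rho)$.*

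**Proof:** The function $g_a$ is convex on the half-line where it is nonnegative. It is at most $e$ for $z\le1$. For $z\ge1$ it satisfies $g_a\ge e^z$ and $g_a'\le2g_a$. This gives (a), and also $N_0=N_k=e$.

The first part of (b) is clear if $N_{j-1}=e$. Otherwise it follows from (6), which gives $\lambda_jG_{j-1}(a)\le1/a+z_{j-1}(a)$. For the second part we may assume $\gamma>e$. Since $G_{j-1}(1)=0$, some $a\in[1/\rho,1]$ has $G_{j-1}(a)=\gamma$. There $z_{j-1}>1$, and convexity gives

$$G_j(a)\ge\gamma-\lambda_j\gamma\,g_a'(z_{j-1})\ge\gamma(1-2\lambda_j\gamma).$$

Take $\gamma=N_{j-1}/(4(\rho+H))$ in (b). It shows that a step with $\lambda_j\ge0$ lowers $\log N$ by at most $\log(8(\rho+H))$. A backward step does not lower it. Indeed, $e^{-z}g_a(z)$ is nondecreasing, so for such a step

$$G_j(a)\ge G_{j-1}(a)\exp\bigl(|\lambda_j|G_{j-1}(a)\bigr). \tag{7}$$

As $N_k=e$, we obtain $H\le1+k\log(8(\rho+H))$, which implies (c). As $N_0=N_k$, the increases of $\log N$ also have sum at most $Ck\log(k\rho)$.

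For (d), consider a backward step and put $\tau=z_j(a)-z_{j-1}(a)=|\lambda_j|G_{j-1}(a)$. If $N_{j-1}>e$, then (7) at a maximizing parameter gives $\log(N_j/N_{j-1})\ge\tau$. If $N_{j-1}=e$ and $\tau\ge1$, Lemma 4 gives $G_{j-1}(a)\ge e^{-10k}$, and (7) gives $\log N_j\ge\tau-10k$. In every case

$$\tau\le\log(N_j/N_{j-1})+10k+1.$$

Sum over the backward steps and use $1-a\ge1/2$. □

The last lemma compares $\varphi_a$, whose sequence cannot pass $-1/a$, with the exponential function.

**Lemma 6** *Let $a=1/\rho$ and $S_j=|u_j(a)-u_{j-1}(a)|$. Let $1\le l\le k$. Suppose that $|u_j(a)|\le T\le\rho/2$ for $j\le l$, and that*

$$E:=(T/\rho)^2\prod_{j=2}^l(1+2S_j)\le1.$$

*Then $w_l$ is within $E$ of both $u_l(a)$ and $\log\varphi_a(u_l(a))$. If $l<k$, then $|w_{l+1}-u_{l+1}(a)|\le(1+2S_{l+1})E$.*

**Proof:** Put $E_j=|w_j-u_j(a)|+(T/\rho)^2$. Since $w_1=u_1(a)=-\lambda_1$, we have $E_1=(T/\rho)^2$. For $|u|\le T$ we have $|u-\log\varphi_a(u)|\le(T/\rho)^2$. Hence $|w_j-\log\varphi_a(u_j(a))|\le E_j$ for $j\le l$. If also $E_j\le1$, then

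$$|e^{w_j}-\varphi_a(u_j(a))|\le2E_j\,\varphi_a(u_j(a)),$$

and (4) gives $E_{j+1}\le(1+2S_{j+1})E_j$. Induction completes the proof. □

**Theorem 7** *For fixed $b\ge1$ and all large $k$,*

$$V_{k,b}\le C_b(k\log k)^{(b+1)/2},\qquad V_k\le(Ck\log k)^{k/2}.$$

**Proof:** Suppose first that $\lambda$ has the signs prescribed in $V_{k,b}$. By Lemma 5(c), we can choose $T=C_bk\log k$ so that $2H\le T$ whenever $2\le\rho\le k^{b+1}$. Take $\rho=(1+2T)^{(b+1)/2}$, which is in this range for large $k$, and $a=1/\rho$.

By Lemma 5(a), $0\le u_1(a)\le\dots\le u_b(a)\le T$. Lemma 6 applies with $l=b$ and gives $e^{w_b}\le2eG_b(a)\le6N_b$.

We show by induction that $e^{w_j}\le6N_j$ for all $j\ge b$. Put $\xi=\lambda_je^{w_{j-1}}$, so that $w_j=w_{j-1}-\xi$, and use Lemma 5(b).

- If $\xi\le3/2$, take $\gamma=e^{w_{j-1}}/6$. Then $6N_j\ge e^{w_{j-1}}(1-\xi/3)\ge e^{w_j}$.
- If $\xi>3/2$, take $\gamma=1/(4\lambda_j)\le N_{j-1}$. Then $6N_j\ge3/(4\lambda_j)\ge\xi e^{-\xi}/\lambda_j=e^{w_j}$.

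Consequently every forward step moves $w$ by at most $6(\rho+H)\le12\rho$. Once $w\le0$, each step moves it by at most 1. Hence $V(\lambda)\le12\rho+k$, which is the first bound.

Now let the signs be arbitrary. Choose $T=Ck^2\log k\ge30k$ so that the sum in Lemma 5(d) is at most $T$ whenever $2\le\rho\le k^k$. Take

$$\rho=2T^{3/2}(1+6T/k)^{k/2},\qquad a=1/\rho.$$

Again $\rho$ is in the required range for large $k$. Let $l$ be the largest index such that $u_j(a)\ge-30k$ for all $j\le l$. Then $l\ge1$, and $|u_j(a)|\le T$ for $j\le l$. Also $\sum_{j\le l}S_j\le2T+30k\le3T$. By the inequality of the means, Lemma 6 applies with

$$E\le(T/\rho)^2(1+6T/k)^k=1/(4T).$$

If $l=k$, then $V(\lambda)\le30k+1$. Otherwise $U=-u_{l+1}(a)$ lies in $(30k,\rho]$ by (6), and $S_{l+1}\le T+U$. Lemma 6 gives $|w_{l+1}+U|\le1+U/2$, so

$$-\tfrac32\rho-1\le w_{l+1}\le1-15k.$$

By Lemma 4, a step from any $w\le2-15k$ moves it by at most $e^{2-5k}\le1/k$. The remaining steps therefore move $w$ by at most 1 in total. Thus $V(\lambda)\le\frac32\rho+2$, which gives the second bound. □

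## 4 Construction of fast methods

Our schedules have three parts. Backward steps make $\varphi(u)$ very large, but only when the root is far away. One forward step then produces a long leap in exactly that case. Further forward steps bring back the polynomials that did not leap.

### 4.1 Recurrence relations

Fix $s\ge1$ and $b\ge1$, and begin with

$$\lambda_j=-s\,e^{-(j-1)s},\qquad1\le j\le b. \tag{8}$$

Then $w_j=js$. For $\varphi\in\mathcal P$ define the lag $\delta_j=js-\log\varphi(u_j)$, so that $\delta_0=0$. For $u\ge0$,

$$0\le1-\frac{\varphi'(u)}{\varphi(u)}=\sum_i\frac{a_i^2u}{1+a_iu}\le\frac uR.$$

Integrating over each step, we obtain by induction that $\delta_j\ge0$, $0\le u_j\le js$, and

$$u_j=u_{j-1}+se^{-\delta_{j-1}},\qquad0\le\delta_j-\delta_{j-1}-s(1-e^{-\delta_{j-1}})\le js^2/R. \tag{9}$$

Moreover, by (5),

$$\delta_1\ge s/R-\log(1+s/R)\ge\tfrac14\min\{(s/R)^2,\ s/R\}. \tag{10}$$

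**Lemma 8** *Put $W_j=\frac12(s/2)^{(j+1)/2}$.*

(a) *If $s\ge2$, then $W_je^{-\delta_j}\le R$ for $1\le j\le b$.*

(b) *If $s$ exceeds an absolute constant and $u_b\ge20s$, then $\log R\ge u_b(\log s)/(3s)$.*

(c) *If $s=1$, then $2^{(b-3)/2}e^{-\delta_b}\le R$ and $\delta_b\le2^{b+1}/R$.*

**Proof:** (a) By (9), $\delta_j\ge\delta_{j-1}+\frac s2\min\{1,\delta_{j-1}\}$. If $\delta_{j-1}<1$, it follows that $\delta_1\le\kappa\delta_j$, where $\kappa=(s/2)^{1-j}\le1$. Then (10) gives

$$s/R\le\max\{2\sqrt{\delta_1},\,4\delta_1\}\le4\sqrt\kappa\,e^{\delta_j},$$

which is the assertion. If $\delta_{j-1}\ge1$, then $\delta_j-\delta_{j-1}\ge s/2\ge\log(W_j/W_{j-1})$, and induction applies.

(b) Let $i$ be the first index with $\delta_i\ge1$, or $i=b+1$ if there is none. From $i$ on, the lag grows by at least 1 per step. By (9),

$$u_b\le is+s(e^{-1}+e^{-2}+\cdots)\le(i+1)s.$$

Hence $i\ge0.95\,u_b/s\ge19$. Part (a) at the index $i-1$ gives $R\ge(s/2)^{i/2}/(2e)$, and the assertion follows for large $s$.

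(c) By (9), $\delta_j\le2\delta_{j-1}+j/R$, which gives the second inequality. Also $\delta_j\ge2\delta_{j-1}/(1+\delta_{j-1})$, so $1/\delta_j-1\le\frac12(1/\delta_{j-1}-1)$ for $j\ge2$. With (10) we get

$$1/\delta_j-1\le2^{3-j}R^2,\qquad j\ge1.$$

Let $i\le b$ be the last index with $\delta_i\le1/2$. Then $R\ge2^{(i-3)/2}$, trivially so if $i=0$. Each later lag exceeds $1/2$, and then grows by at least $1-e^{-1/2}>\frac12\log2$ per step. Thus $e^{-\delta_b}\le2^{(i-b)/2}$, and the first inequality follows. □

By a *leap of size $W$* we mean the step $\lambda_{b+1}=We^{-bs}$. It moves $w_b=bs$ to the left by $W$, and it moves $u_b\ge0$ by $We^{-\delta_b}$. By Lemma 8 it is safe for $W=W_b$ if $s\ge2$, and for $W=2^{(b-3)/2}$ if $s=1$.

We say that a list of steps *returns* a pair $(\varphi,u)$, with $\varphi\in\mathcal P$, if all its steps from $u$ are safe and it ends in $[-R,-1]$.

**Lemma 9** (a) *For $t,Y\ge1$, one list of $\lceil\log_4(tY)\rceil+2$ forward steps returns all pairs with $-R\le u\le t$ and $\varphi(u)\le Y$.*

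(b) *For large $t$, one list of at most $Ct/\log t$ forward steps returns all pairs with $-R\le u\le t$.*

**Proof:** All the step lengths below lie in $(0,1]$. By Lemma 1, safety has to be checked only for $u>1$. We write $u'$ for the position after a step.

(a) Let $Y_i=4^{-i}Y$ and $l=\lceil\log_4(tY)\rceil$. Use $\lambda=1/(1+Y_i)$ for $i=0,\dots,l$, and then $\lambda=1$. Put $y(u)=(\varphi(u)-1-u)/(1+u)$. The quotient $y(u)/(1+u)$ is nondecreasing for $u\ge0$, since it is a nonnegative combination of the functions $u^j/(1+u)^2$ with $j\ge2$.

We claim that before step $i$ either $u\le1$ or $y(u)\le Y_i$. This holds for $i=0$. If $u>1$ and $y=y(u)\le Y_i$, then

$$1+u'=(1+u)\frac{Y_i-y}{1+Y_i}\ge0,$$

so the step is safe. If also $u'>1$, then $y(u')\le y(Y_i-y)/(1+Y_i)\le Y_i/4$. This proves the claim.

Since $Y_l\le1/t$, the displayed formula shows that step $l$ takes any remaining $u>1$ to $u'\le0$. The final unit step ends in $[-R,-1]$.

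(b) Put $D=\frac14\log t$. Suppose that $\varphi(u)\le e^L$, where $t^{3/4}\le L\le t$, and take $\lambda=Le^{-L}$. For $u>1$ we have $\lambda\varphi(u)\le Le^{\min\{u,L\}-L}\le u$, so the step is safe.

We claim that $\varphi(u')\le e^{L-D}$. We may assume $\varphi(u)>e^{L-D}$, and then $u>1$. Since $v/(1+v)$ is increasing and $v\ge\log(1+v)$,

$$\frac{u\varphi'(u)}{\varphi(u)}=\sum_i\frac{a_iu}{1+a_iu}\ge\frac{\log\varphi(u)}{1+\log(1+t)}.$$

By the concavity of $\log\varphi$, the step lowers $\log\varphi$ by at least

$$Le^{-D}\,\frac{L-D}{t(1+\log(1+t))}\ge\frac{t^{1/4}}{2(1+\log(1+t))}\ge D.$$

This proves the claim. Starting from $L=t$, at most $1+4t/\log t$ such steps lead to $\varphi(u)\le\exp(t^{3/4})$. Part (a) finishes the return in $O(t^{3/4})$ steps. □

### 4.2 Main result

**Theorem 10** *The optimal speeds of the admissible schedules of (1) on real-rooted polynomials satisfy the following estimates.*

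(i) *$V_{k,0}=\log k+o(1)$ as $k\to\infty$.*

(ii) *For each fixed $b\ge1$ and all large $k$,*
$$c_b(k\log k)^{(b+1)/2}\le V_{k,b}\le C_b(k\log k)^{(b+1)/2}.$$

(iii) *For all large $k$,*
$$\Bigl(\frac{ck}{\log k}\Bigr)^{k/2}\le V_k\le(Ck\log k)^{k/2}.$$

*The lower bound in (iii) holds already for schedules in which all backward steps come first.*

**Proof:** By Theorems 3 and 7, only the lower bounds in (ii) and (iii) remain. Appending unit steps preserves admissibility and does not lower the speed, so it suffices to use at most $k$ steps. If (8) is followed by a safe leap of size $W$ and a return by forward steps, the schedule is admissible and has speed at least $W-bs$.

(ii) For $b\ge2$ take $W=W_b$. For $b=1$ take $W=es$. The latter leap is safe because $u_1=s$ and, by (5),

$$es\,e^{-s}\varphi(s)\le(R+s)(s/R)e^{1-s/R}\le R+s.$$

In both cases $W-bs\ge c_bs^{(b+1)/2}$ for large $s$. Return by Lemma 9(b) with $t=bs$. The number of steps is at most $b+1+Cbs/\log(bs)$. This is at most $k$ when $s$ is a sufficiently small multiple of $k\log k$.

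(iii) Take $s=k/\log k$ and $b=k-\lceil As\rceil$, where $A$ is an absolute constant chosen below. Put $t=bs$. For large $k$ we have $b\le s^2$ and $t\le s^3$. After (8) and the leap of size $W_b$, we have $-R\le u\le u_b\le t$.

Lemma 9(b) would now be too slow. We use instead the fact that a high position forces a distant root. Put

$$\theta=\frac{\log s}{12s},\qquad L_i=(1-\theta)^it.$$

As long as $L_i\ge50s$, apply the step $\lambda=te^{-L_{i+1}}\le1$. We prove by induction that $\varphi(u)\le e^{L_i}$ before this step and that the step is safe. The bound holds for $i=0$ by (5).

Safety is clear if $u\le1$, and also if $u>1$ and $\lambda\varphi(u)\le1$. In the remaining case

$$u_b\ge u\ge\log\varphi(u)>L_{i+1}-\log t\ge L_i/2\ge25s.$$

Lemma 8(b) gives $\log R\ge2\theta L_i$. Since $\theta L_i\ge4\log s\ge\log t$, we obtain $\lambda\varphi(u)\le te^{\theta L_i}\le R$. The step is therefore safe.

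If $\varphi(u)>e^{L_{i+1}}$, the step moves $u$ by more than $t$, so $\varphi(u')\le1$. Otherwise $\varphi(u')\le\varphi(u)\le e^{L_{i+1}}$. This completes the induction.

This phase has at most $1+\theta^{-1}\log b\le1+24s$ steps. Lemma 9(a) with $Y=e^{50s}$ completes the return in $O(s)$ further steps. For a suitable $A$ the total is at most $k$. Finally, since $s\log s\le k$,

$$\log(W_b-bs)\ge\frac k2\log s-O(k),$$

which is the stated bound. □

### 4.3 Application

The speed describes the limit $d\to\infty$ with $k$ fixed. We now fix the degree and count all evaluations. An iteration that reaches $\alpha$ exactly stops there.

**Theorem 11** *For every $d\ge2$ there is a finite sequence of admissible schedules, depending only on $d$, with the following property. For every real-rooted $p$ of degree at most $d$ and every $x_0>\alpha$, applying them in turn reduces $x_0-\alpha$ by at least one half. The sequence uses $O(\sqrt d)$ values of $p'$ and $O(\sqrt d\log d)$ values of $p$.*

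*Any sequence of admissible schedules without backward steps, or of schedules (2), needs at least $d/2$ steps to do this for $p(x)=x^d$.*

**Proof:** For $b\ge1$, let $\Lambda_b$ consist of (8) with $s=1$, the leap of size $2^{(b-3)/2}$, and the return of Lemma 9(a) with $t=b$ and $Y=e^b$. It is admissible and has $O(b)$ steps. If $R\ge2^{b+1}$, Lemma 8(c) gives $\delta_b\le1$. The final position is then at most

$$\min\{-1,\ b-2^{(b-3)/2}/e\}\le-c\,2^{b/2}, \tag{11}$$

where $c\le1$ is absolute. Let $\Lambda_0$ be Newton's step, which ends at $-1\le-c$ for every $R$.

For $b=0,1,\dots,\lfloor\log_2d\rfloor$, apply $\Lambda_b$ exactly $\lceil8c^{-1}2^{b/2}\rceil$ times. The costs are as stated.

Let $D=x_0-\alpha$, and let $h_0,R_0$ be the values of $h,R$ at $x_0$. Suppose that every iterate $x$ stays above $\alpha+D/2$. Then $(x_0-\alpha_i)/2\le x-\alpha_i\le x_0-\alpha_i$ for all $i$. Since $1/h=\sum_i(x-\alpha_i)^{-1}$, we have $h_0/2\le h\le h_0$ and $R\ge R_0/2$ throughout.

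Take $b=\max\{0,\lfloor\log_2R_0\rfloor-2\}$. Then $R_0<2^{b+3}$, and $R\ge2^{b+1}$ if $b\ge1$. By (11), each application of $\Lambda_b$ lowers $x$ by at least

$$c\,2^{b/2}\,\frac{D}{2R_0}\ge\frac{c\,2^{-b/2}D}{16}.$$

Together they lower it by at least $D/2$, a contradiction.

For the last assertion, the schedules mentioned satisfy $|u_k|\le k$. Indeed, a forward step from $u\le0$ moves it by at most 1, and (2) has $u_2\ge1-e$. For $p=x^d$ we have $h\le x_0/d$, so at least $d/2$ steps are needed. □

As an illustration, $\Lambda_{20}$ has $20+1+19=40$ steps and speed at least $2^{17/2}-20>340$. Method (2) with 40 steps has the same cost per iteration and speed below 4. To see this, note that in the proof of Theorem 3 we have $y_2<5.6$ and $y_{j+1}-y_j<1.1$ for $j\ge2$, so $y_{40}<e^4$.

The step lengths do not depend on the data, so Theorem 11 extends at once to systems

$$F(x)=A\bigl(p_1(y_1),\dots,p_m(y_m)\bigr)^T,\qquad y=Bx.$$

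Here $A$ and $B$ are invertible, each $p_i$ is real-rooted of degree at most $d$, and each $y_i$ starts to the right of the largest root of $p_i$. In the variables $y$, iteration (1) acts on each coordinate separately. As long as $F'$ is invertible at the iterates, the same sequence halves all $m$ errors, with one LU decomposition per iteration and no knowledge of $A$ or $B$.

We do not know whether the exponent $1/2$ in Theorem 11 can be lowered by step lengths alone.
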